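\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}

\title{Linear Lower Bounds for Distributed MIS\\ with Colluding or Reluctant Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Salevemula and Pai gave distributed Maximal Independent Set (MIS) algorithms from which no single node wants to deviate, when every node wants to be in the set. They asked whether one can also tolerate collusion, or \emph{reluctant} nodes that want to stay out. We show that, without cryptography, either requirement destroys locality. We consider LOCAL algorithms that output an MIS with probability one, and whose nodes initially know $n$ and their neighbors but not the graph.

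Call an algorithm $k$-resilient if no group of at most $k$ nodes can deviate so that one member gains and none loses. Without cryptography, on networks that need not be connected, the round complexity of $k$-resilient MIS is $\Theta(n)$ for every $k\ge3$. The lower bound holds on a path plus isolated nodes, and no such algorithm, however slow, always gives every node a chance to join. On forests the threshold is sharp, since pairs can be tolerated in $O(\log n)$ rounds. With public-key cryptography, $\Omega(k/\log k)$ rounds are still necessary on forests.

For reluctant nodes without cryptography, no algorithm is a Nash equilibrium on all networks of $n\ge6$ nodes. If the network is promised to be connected and failure carries a bounded penalty, the complexity is $\Theta(n)$, and the lower bound holds at maximum degree six. Ideal signatures and local broadcast reduce this to $O(\log n)$, and to $O(\log^* n)$ for bounded degree.
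\end{abstract}

\section{Introduction}
\label{sec:intro}

When nodes obey their instructions, a Maximal Independent Set can be computed in $O(\log n)$ rounds~\cite{Luby}, and in $O(\log^* n)$ rounds if degrees are bounded~\cite{BEK}. Nodes that care about their own output need not obey. Salevemula and Pai~\cite{SP} model this as a game in which each node may send any message and is rewarded for ending up in the MIS. They design equilibrium algorithms that run in $O(\log n)$ rounds, on bounded-degree graphs without cryptography and on all graphs with signatures. This suggests that selfishness costs little in locality.

Their guarantees rest on two assumptions: nodes deviate one at a time, and membership in the MIS is desirable. The first fails when several nodes have one owner. The second fails when MIS nodes must serve as relays or cluster heads, which is the motivating example of Collet, Fraigniaud and Penna~\cite{CFP}. The paper~\cite{SP} closes by asking for algorithms that withstand collusion or other utilities, or for impossibility results. We address both questions.

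\paragraph*{Challenges for Proving Lower Bounds with Rational Agents}
It is easy to attack a particular algorithm. A lower bound must also defeat every mechanism that a designer could add. Honest nodes may compare what they were told and punish inconsistencies. They may require a neighbor to output in one specific, randomly chosen round. A node that helps a partner may give up a tiny chance of joining, and then it has a reason to refuse.

We therefore use only deviations that themselves end in a correct MIS. A deviating node runs the prescribed code for a different graph, so each honest node sees a legal execution and no punishment is triggered. Each such deviation yields an inequality between inclusion probabilities on two graphs. For three colluders, these inequalities and a bound on two-party coin flipping force the algorithm to be deterministic on almost all two-node networks. The winners of these contests form a tournament. Along a Hamiltonian path of that tournament the output is forced to alternate, which takes linear time.

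\paragraph*{Our Contributions}
All algorithms below must output an MIS with probability one. An algorithm is \emph{$k$-resilient} if no coalition of at most $k$ nodes can make one member better off and no member worse off.

\begin{itemize}
\item \textbf{Three colluders force linear time} (Section~\ref{sec:three}). Take the utilities of~\cite{SP} and no cryptography. Every $3$-resilient algorithm needs $n-4$ rounds on some network consisting of a path and isolated nodes. It also violates the positive inclusion probability required in~\cite{SP}, whatever its running time. Conversely, $2n+1$ rounds suffice against coalitions of every size, and $O(\log n)$ rounds suffice against pairs on forests. The lower bound extends to coloring with any number $q\ge3$ of colors, when all nodes prefer one color and are indifferent among the others.

\item \textbf{Cryptography does not stop large coalitions} (Section~\ref{sec:crypto}). With public keys, $k$-resilience still requires $\Omega(k/\log k)$ rounds on (possibly disconnected) forests of maximum degree three. This holds even if gains below $k^{-3}$ are ignored.

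\item \textbf{Reluctant nodes need cryptography} (Section~\ref{sec:reluctant}). Suppose nodes prefer to stay out and there is no cryptography. Then no algorithm is a Nash equilibrium on all networks of $n\ge6$ nodes. On connected networks with identifiers $1,\dots,n$ and a bounded penalty for failure, the complexity is $\Theta(n)$. The lower bound holds at maximum degree six, with a constant gain for the deviator. With ideal signatures and local broadcast, any always-correct MIS algorithm that uses a bounded number of random bits becomes a Nash equilibrium at the cost of three more rounds.
\end{itemize}

To our knowledge, these are the first results in which incentives alone raise the complexity of a classical symmetry-breaking problem from $O(\log^* n)$ to $\Theta(n)$.

\section{The LOCAL Model with Rational Agents and Coalitions}
\label{sec:model}

We use the game of~\cite{SP}. The network is a graph $G$ on $[n]=\{1,\dots,n\}$, not necessarily connected. Node $i$ initially knows $n$, its identifier and its neighbor list $N(i)$, and it has private random coins. In each synchronous round, the undecided nodes simultaneously send finite strings to their neighbors and may output $1$, $0$ or $\bot$ (abort). An output is irrevocable and ends the node's participation. The neighbors see it from the next round on.

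Node $i$ is \emph{locally valid} if neither $i$ nor a neighbor outputs $\bot$, and $i$ outputs $1$ exactly when no neighbor does. An execution is a \emph{failure for $i$} if it is infinite or $i$ is not locally valid. We consider two kinds of nodes.
\begin{itemize}
\item An \emph{eager} node has the utility of~\cite{SP}, scaled so that its reward is $1$. Without failure it gets $1$ for output $1$, in which case we say that it \emph{wins}, and $0$ for output $0$. It gets $0$ if the execution is infinite or if it or a neighbor aborts. It gets $-\infty$ in every other failure.
\item A \emph{reluctant} node, without failure, gets $1$ for output $0$ and $0$ for output $1$. Each theorem states what it assumes about the value of failures.
\end{itemize}
Nodes are eager in Sections~\ref{sec:three} and~\ref{sec:crypto}.

We call this the \emph{plain model}. The \emph{authenticated model} adds the assumptions of the second algorithm of~\cite{SP}. Every message is broadcast to all neighbors, and every node holds a private key. The public keys are fixed and known to all, and the private keys and coins of distinct nodes are independent. A deviating node can run the code of another node only if that node hands over its key. For our upper bound, keys provide ideal signatures, which can be verified and forwarded but not forged. Our lower bound allows any use of the keys.

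\paragraph*{Intuition for the modeling choices}
The same code must work on every network, so it must be an equilibrium on every network. A node may therefore deviate by acting as if the network were different. Lower bounds only become stronger when nodes know $n$, the set of identifiers and their neighbors. In all our deviations a node tells one story to all its honest neighbors, so our lower bounds for the plain model also hold if broadcast is enforced.

\subsection{Coalitions in the MIS Game}

An algorithm is \emph{correct} on a class of graphs if, on each graph of the class, with probability one all nodes output $0$ or $1$ and the nodes with output $1$ form an MIS. It is \emph{$(T,\delta)$-fast} if, on each graph of the class, all nodes output within $T$ rounds with probability at least $1-\delta$. Both notions refer to executions without deviations.

\begin{definition}[Resilience]\label{def:res}
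An algorithm is \emph{$(k,\eps)$-resilient} on a class if the following holds for every graph in the class and every set $C$ of at most $k$ nodes. When the nodes outside $C$ follow the algorithm, no joint strategy of $C$ gives every member at least its honest expected utility and gives some member more than its honest expected utility plus $\eps$. We write \emph{$k$-resilient} when $\eps=0$.
\end{definition}

This is the usual condition of group strategyproofness, with no side payments. For $k=1$ it is ($\eps$-)Nash equilibrium, which is implied by the belief-independent sequential equilibrium of~\cite{SP}. It is weaker than the resilience of Abraham et al.~\cite{ADGH}, which also forbids gains that hurt other members. Our lower bounds therefore apply to those notions. Our upper bounds are claimed only for Definition~\ref{def:res}. They allow the coalition a private channel, whereas the coalitions in our lower bounds need none once the execution has begun.

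We identify a connected graph $H$ on a subset of $[n]$ with the network in which all other nodes are isolated. For a fixed correct algorithm, $\rho_H(i)$ denotes the probability that $i$ outputs $1$ on $H$. When $H$ is the single edge $ab$, we write $p(a,b)=\rho_H(a)$. Every MIS contains exactly one of a leaf and its neighbor. In particular $p(a,b)+p(b,a)=1$.

\subsection{Related Work}

The closest work is~\cite{SP}, which treats unilateral deviations by eager nodes and proves no lower bounds. Collet, Fraigniaud and Penna~\cite{CFP} prove that equilibria exist for all greedily constructible locally checkable problems, including MIS with reluctant nodes. Their players choose only the distribution of their tentative labels and cannot lie about the network. Section~\ref{sec:reluctant} shows that existence can fail in a game where players control their messages.

Hirvonen and Ranjbaran~\cite{HR} design local mechanisms with payments. They break ties by XOR coins on edges, as our algorithm for pairs does. They also show that a class of algorithms relying on relayed information is not incentive compatible, and they ask whether truthfulness has a cost in locality. We exhibit such a cost, against all algorithms, in the setting without payments.

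Equilibria for global tasks were developed by Abraham, Dolev and Halpern~\cite{ADH} and by Afek et al.~\cite{AGLS}, from whom we take the notion of solution preference. Simulating imaginary nodes is the Sybil attack. Afek, Rafaeli and Sulamy~\cite{ARS} use it to rule out equilibria for coloring and knowledge sharing when nothing is known about $n$. Yifrach and Mansour~\cite{YM} rule out fair asynchronous leader election against coalitions on tree-like networks. These impossibility results concern the existence of equilibria and do not give round lower bounds.

Lemma~\ref{lem:product} adapts the standard product bound for classical two-party coin flipping (see~\cite{HW}). The algorithm of Lemma~\ref{lem:serial} implements a serial dictatorship, whose resistance to coalitions is classical in centralized allocation~\cite{Svensson}. The compiler in Section~\ref{sec:sign} follows the pattern of Goldreich, Micali and Wigderson~\cite{GMW}, in which coins are fixed jointly and every step is then certified. It uses signed random shares as in~\cite{SP}.

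\section{A Linear Lower Bound for Three Colluders}
\label{sec:three}

\begin{theorem}\label{thm:main}
Consider eager nodes in the plain model, with $n\ge4$.
\begin{enumerate}
\item[(a)] Let an algorithm be correct and $3$-resilient on all networks that consist of one path and isolated nodes. Then on one such network it almost surely takes at least $n-4$ rounds. Moreover, $p(a,b)=0$ for some $a,b$. Both conclusions hold whatever values are assigned to failures.
\item[(b)] There is a deterministic algorithm that is correct and $n$-resilient on all graphs and takes $2n+1$ rounds.
\item[(c)] There is an algorithm that is correct and $2$-resilient on forests and takes $O(\log n)$ rounds with high probability. Every node joins the MIS with positive probability.
\end{enumerate}
\end{theorem}

We prove part (a) through Lemmas~\ref{lem:leaf}--\ref{lem:nocoin}. Parts (b) and (c) are Lemmas~\ref{lem:serial} and~\ref{lem:pairs}. The isolated nodes play no role in (a), so it also holds for connected paths when $n$ is only an upper bound on their size.

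\subsection{Two Deviations that Cannot Be Punished}

In this subsection $H$ is a tree, and the algorithm is correct and $(k,\eps)$-resilient on $H$ and all its subtrees. To \emph{simulate} a set of nodes means to run their code internally with fresh coins.

\begin{lemma}[Leaf Lemma]\label{lem:leaf}
Let $a'$ be a leaf of $H$ with neighbor $a$. Assume $k\ge1$ in the plain model, or $k\ge|H|$ in the authenticated model. Then $\rho_H(a)\le p(a,a')+\eps$.
\end{lemma}

\begin{proof}
Let the real network be the edge $aa'$. Node $a$ runs its code with its neighbor list from $H$ and simulates $H-\{a,a'\}$. In the authenticated model, the simulated nodes join the coalition and give $a$ their keys. They are isolated in the real network, so they output $1$ and lose nothing.

Node $a'$ has the same neighbor list in both graphs. Hence the outputs of $a$ and $a'$ are distributed as on $H$. Exactly one of them outputs $1$, so the result is an MIS of the real network. Node $a$ obtains $\rho_H(a)$ in place of $p(a,a')$.
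\end{proof}

\begin{lemma}[Bridge Lemma]\label{lem:bridge}
Let $ab$ be an edge of $H$, and let $A\ni a$ and $B\ni b$ be the two trees left after deleting it. In either model, if $k\ge|B|+1$, then
\[
\rho_H(a)\ \ge\ \min\{\rho_A(a),\,1-\rho_H(b)\}-\eps .
\]
\end{lemma}

\begin{proof}
Write $\alpha=\rho_H(a)$, $\beta=\rho_H(b)$, $x=\rho_A(a)$ and $\gamma=\min\{x,1-\beta\}$. We may assume $\alpha<\gamma$. Choose $\lambda\in(0,1]$ with $\lambda x+(1-\lambda)\alpha=\gamma$. On the network $H$, the coalition $B\cup\{a\}$ acts as follows.

With probability $\lambda$, node $a$ runs its code as if the network were $A$. Otherwise it runs its code for $H$ and simulates $B$. In both cases it ignores the real node $b$. The nodes of $A-a$ have the same neighbor lists in $A$ and in $H$, so they take part in an honest execution on one of these two graphs. They all terminate and are locally valid. Node $a$ outputs $1$ with probability $\gamma$, and otherwise outputs $0$.

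The real nodes of $B$ wait for this output. Then $b$ draws $U$ uniformly from $(1-\gamma,1)$ if the output is $1$, and from $(0,1-\gamma)$ if it is $0$. Thus $U$ is uniform on $(0,1)$. Let
\[
J=\{j\in B: \operatorname{dist}(b,j)\text{ even},\ U<\rho_H(j)\}\ \cup\ \{j\in B: \operatorname{dist}(b,j)\text{ odd},\ U>1-\rho_H(j)\}.
\]
Each $j\in B$ lies in $J$ with probability $\rho_H(j)$. The set $J$ is independent, because $\rho_H(i)+\rho_H(j)\le1$ on every edge $ij$. If $b\in J$, then $U<\beta\le1-\gamma$, so $a$ has output $0$. Node $b$ extends $J$ to a maximal independent set of $B$ if $a$ has output $0$, and of $B-b$ otherwise. It sends this set through $B$, and the nodes of $B$ output accordingly.

It remains to check that $a$ has a neighbor in the set when it outputs $0$. If $\gamma=x$, then $\lambda=1$, and there is such a neighbor in $A$. Otherwise $\gamma=1-\beta$, and output $0$ implies $U<\beta$, so $b\in J$.

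The result is therefore an MIS of $H$. No node of $B$ loses, and $a$ gains $\gamma-\alpha$. Hence $\gamma-\alpha\le\eps$.
\end{proof}

\subsection{Resilient Algorithms Cannot Toss Coins}

We now work in the plain model, with an algorithm as in Theorem~\ref{thm:main}(a). The next lemma says that the two ends of a four-node path cannot coordinate their coins too well. It uses only unilateral deviations.

\begin{lemma}\label{lem:product}
Let $H$ be the path $a',a,b,b'$, and let $x=p(a,a')$ and $y=p(b,b')$. Then
\[
1-\rho_H(a)-\rho_H(b)\ \ge\ (1-x)(1-y).
\]
\end{lemma}

\begin{proof}
View the honest execution on $H$ as a protocol between the left side $\{a',a\}$ and the right side $\{b,b'\}$. In each round the left side produces a symbol $l$, consisting of the message from $a$ to $b$ and the output of $a$, if any. The right side produces a symbol $r$ in the same way. A \emph{transcript} is a finite sequence of pairs $(l,r)$ that occurs with positive probability.

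The event that a given transcript $\tau$ occurs is the intersection of an event about the left coins and an event about the right coins. Given $\tau$, the next symbols $l$ and $r$ are therefore independent. Call their distributions $\mu_\tau$ and $\nu_\tau$. For all $l$ and $r$ in their supports, $\tau lr$ is again a transcript.

Fix $m$. For $\tau$ of length $m$, let $f(\tau)$ and $g(\tau)$ be the conditional probabilities that $a$ and $b$, respectively, eventually output $0$. For shorter $\tau$, define
\[
f(\tau)=\E_{l\sim\mu_\tau}\inf_{r}f(\tau lr),\qquad
g(\tau)=\E_{r\sim\nu_\tau}\inf_{l}g(\tau lr),
\]
where the infima range over the supports. Let $h(\tau)$ be the conditional probability that neither $a$ nor $b$ outputs $1$ in the first $m$ rounds.

We claim that $h\ge fg$. At length $m$, either $h(\tau)=1$, or one of $a,b$ has output $1$ and $f(\tau)g(\tau)=0$. For shorter $\tau$, backward induction and independence give
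\[
h(\tau)=\E_{l,r}\,h(\tau lr)\ \ge\ \E_{l,r}\Bigl[\inf_{r'}f(\tau lr')\cdot\inf_{l'}g(\tau l'r)\Bigr]=f(\tau)g(\tau).
\]

Next we show $f(\emptyset)\ge1-x$. Fix $\eta>0$ and let the real network be the edge $aa'$. Node $a$ runs its code with neighbor list $\{a',b\}$ and invents the symbols of $b$. In each of the first $m$ rounds, after producing $l$, it picks $r$ in the support of $\nu_\tau$ with $f(\tau lr)$ within $\eta/m$ of the infimum. In later rounds it draws $r$ from $\nu_\tau$.

These choices depend on the left coins only through the symbols produced. So, given the transcript, the left coins have the same distribution as in the honest execution. Hence each symbol $l$ has distribution $\mu_\tau$, and after round $m$ the run continues as an honest execution on $H$ conditioned on an event of positive probability. It almost surely ends with an MIS of the edge $aa'$, and $a$ outputs $0$ with probability at most $f(\emptyset)+\eta$. Since $a$ cannot gain, $1-f(\emptyset)-\eta\le x$.

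Thus $f(\emptyset)\ge1-x$, and symmetrically $g(\emptyset)\ge1-y$. As $m\to\infty$, the value $h(\emptyset)$ tends to $1-\rho_H(a)-\rho_H(b)$.
\end{proof}

\begin{lemma}\label{lem:nocoin}
There is a set $S$ of at least $n-2$ identifiers such that $p(a,b)\in\{0,1\}$ for all distinct $a,b\in S$.
\end{lemma}

\begin{proof}
Suppose that $a',a,b,b'$ are distinct and that $x=p(a,a')$ and $y=p(b,b')$ both lie in $(0,1)$. On the path $H=a',a,b,b'$, put $\alpha=\rho_H(a)$ and $\beta=\rho_H(b)$. By Lemma~\ref{lem:product},
\[
\alpha+\beta\le x+y-xy<1 .
\]
The Bridge Lemma, with the coalition $\{a,b,b'\}$, gives $\alpha\ge\min\{x,1-\beta\}$. Since $\alpha<1-\beta$, we get $\alpha\ge x$. Symmetrically $\beta\ge y$. Hence $xy\le0$, a contradiction.

So no two disjoint pairs both have a value of $p$ in $(0,1)$. If one such pair exists, remove its two members from $[n]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
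The set $S$ has $m\ge n-2\ge2$ elements, so $p(a,b)=0$ for some $a,b$. Orient each pair of $S$ from its winner to its loser. By Fact~\ref{fact:redei}, we can list $S$ as $u_1,\dots,u_m$ with $p(u_j,u_{j+1})=1$ for all $j<m$. Let $Q_s$ be the path $u_s,\dots,u_m$.

\emph{The first node always joins.} For $s<m$, the Leaf Lemma gives $\rho_{Q_s}(u_{s+1})\le p(u_{s+1},u_s)=0$. Hence $\rho_{Q_s}(u_s)=1$. This also holds for $s=m$.

\emph{A node that never joins is followed by one that always joins.} Suppose $\rho_{Q_s}(u_j)=0$ with $s\le j<m$. On the network $Q_s$, let the pair $\{u_j,u_{j+1}\}$ deviate and ignore the edge between them. Node $u_j$ runs its code for $Q_s$ and simulates $u_{j+1},\dots,u_m$. Node $u_{j+1}$ runs its code for $Q_{j+1}$. The honest nodes on each side see an honest execution, so they terminate and are locally valid. Almost surely $u_j$ outputs $0$ and $u_{j+1}$ outputs $1$, so the result is an MIS. Node $u_j$ loses nothing. Resilience therefore forces $\rho_{Q_s}(u_{j+1})=1$.

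It follows that the outputs along $Q_s$ are almost surely $1,0,1,0,\dots$. In particular, $u_m$ has opposite outputs on $Q_1$ and $Q_2$. Only $u_1$ and $u_2$ have different initial knowledge in these two networks. By Fact~\ref{fact:local}, the behavior of $u_m$ before round $m-2$ has the same distribution in both. So, almost surely, $u_m$ does not output before round $m-2\ge n-4$.

Every deviation we used ends in an MIS with probability one, so the values of failures never entered the proof.
\end{proof}

\begin{corollary}\label{cor:color}
Let $q\ge3$. Suppose that in a proper $q$-coloring a node gets utility $1$ if it has color $1$, and $0$ otherwise. Consider an algorithm in the plain model that almost surely outputs a proper $q$-coloring and is $3$-resilient on the networks of Theorem~\ref{thm:main}(a). It needs at least $n-4$ rounds.
\end{corollary}

\begin{proof}
Read ``output $0$'' as ``a color other than $1$''. Apart from checking that deviations end in a solution, the proof above used maximality for two facts. An isolated node outputs $1$, and so does exactly one of a leaf $a'$ and its neighbor $a$. Both now follow from resilience. An isolated node can simply take color $1$. Node $a$ can run its code while simulating $a'$, and the real $a'$ can then take color $1$ if it is free and color $2$ otherwise.

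The deviations still end in proper colorings. In the Bridge Lemma, each node of $B$ outside the chosen set takes a color in $\{2,3\}$ that differs from the color of its neighbor toward $a$. In the last step, $u_{j+1}$ has color $1$ and $u_j$ does not. The remaining deviations produce restrictions of honest colorings.
\end{proof}

\subsection{Coalition Resilient Strategy Algorithms}

\paragraph{Serial Algorithm Overview}
The algorithm computes the greedy MIS $K$ in order of identifiers: $i\in K$ exactly when no smaller neighbor is in $K$. Outputs are made in the reverse order, so that a member of $K$ is still active while the nodes it excludes take their turns. The \emph{slot} of $i$ is round $2n+1-i$. To \emph{stall} means never to output.
\begin{itemize}
\item \textbf{Round $i$.} Node $i$ sends \texttt{claim} to its neighbors, unless some neighbor $j<i$ sent it \texttt{claim} in round $j$.
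\item \textbf{Slot of $i$.} If $i$ has claimed, it outputs $1$, unless a neighbor has already output $1$. In that case it stalls.
\item \textbf{Round $2n+1$.} If $i$ has not claimed, it checks that every neighbor $j<i$ that sent it \texttt{claim} in round $j$ has output $1$ in the slot of $j$. If so, it outputs $0$. Otherwise it stalls.
\end{itemize}
Stalling is a deterrent because infinite executions are worth $0$ to all nodes in~\cite{SP}.

\begin{lemma}\label{lem:serial}
The serial algorithm is correct and $n$-resilient on all graphs.
\end{lemma}

\begin{proof}
Without deviations it outputs $K$. Suppose a coalition $C$ deviates and no member loses. Then all nodes of $C\cap K$ win almost surely. Infinite executions benefit nobody, so consider a finite execution in which all nodes of $C\cap K$ win. We prove two statements by induction on $i$.
\begin{enumerate}
\item[(1)] If $i\in K$, then $i$ outputs $1$. If $i$ is also honest, it claims.
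\item[(2)] If $i\notin K$, then $i$ does not output $1$ in its slot.
\end{enumerate}
Statement (1) holds by assumption for $i\in C$. Let $i\in K$ be honest. Its smaller neighbors are outside $K$, so by (2) none outputs $1$ in its slot. If one of them had made $i$ withhold its claim, $i$ would stall. So $i$ claims, and since it does not stall, it outputs $1$.

For (2), let $j<i$ be a neighbor in $K$. If $j\in C$, then $j$ wins, so $i$ outputs $0$. If $j$ is honest, it claims by (1). The slot of $i$ precedes that of $j$, so an output $1$ in the slot of $i$ would make $j$ stall.

By (1), every node outside $K$ has a neighbor with output $1$ and cannot win. So no member gains.
\end{proof}

\paragraph{Orientation Algorithm Overview}
On a forest every orientation is acyclic, so each edge can decide priority on its own.
\begin{itemize}
\item \textbf{Round 1.} Each node sends an independent fair bit to each neighbor. A missing or malformed bit counts as $0$. The edge $ij$ with $i<j$ is directed toward $j$ if its two bits agree, and toward $i$ otherwise.
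\item \textbf{Later rounds.} A node waits until all its in-neighbors have output. It then outputs $0$ if one of them has output $1$, and outputs $1$ otherwise.
\end{itemize}

\begin{lemma}\label{lem:pairs}
The orientation algorithm has the properties stated in Theorem~\ref{thm:main}(c).
\end{lemma}

\begin{proof}
For an orientation $D$, let $K(D)$ be the greedy MIS in a topological order of $D$. The honest output is $K(D)$ for a uniformly random $D$. Every node is a source with positive probability. A directed path with $\ell$ edges exists with probability at most $n^22^{-\ell}$, which gives the running time.

Let a coalition $C$ with $|C|\le2$ deviate so that no member loses. Then almost surely no member gets $-\infty$. Orient each edge that has an honest endpoint as that endpoint does, and orient an edge inside $C$ by a fresh fair coin. Since bits are sent simultaneously, the resulting $D$ is uniform. We show that the number of winners in $C$ is almost surely at most $|C\cap K(D)|$. The total expected utility of $C$ then cannot rise, so nobody gains.

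It suffices to consider finite executions. Let $a$ be the first member of $C$ in a topological order, and let $b$ be the second, if there is one. The nodes before $a$ output according to $K(D)$. So if $a$ wins, then $a\in K(D)$.

Now suppose that $b$ wins and $b\notin K(D)$. If the set of nodes before $b$ that output $1$ agreed with $K(D)$, then $b$ would have a neighbor with output $1$. So there is a disagreement, and the first one must be at $a$. If $a\notin K(D)$ outputs $1$, then it has a neighbor with output $1$, and no node outputs $\bot$. In that case $a$ gets $-\infty$, which is excluded. Hence $a\in K(D)$ and $a$ does not win, and the bound holds.
\end{proof}

\section{A Lower Bound that Survives Cryptography}
\label{sec:crypto}

The deviation in Lemma~\ref{lem:product} invents arbitrary messages and may need unbounded computation, so cryptography might prevent it. The Leaf and Bridge Lemmas only run the prescribed code with the coalition's own keys and sample from fixed distributions. For large coalitions these two lemmas are enough.

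\begin{theorem}\label{thm:crypto}
There are constants $c,k_0>0$ such that the following holds in both models, for eager nodes, $k_0\le k\le n$ and $\eps,\delta\le k^{-3}$. If an algorithm is correct, $(T,\delta)$-fast and $(k,\eps)$-resilient on forests of maximum degree three, then $T\ge ck/\log k$.
\end{theorem}

We use only trees on the identifiers $[k]$, so both lemmas always apply. Put $\theta=1/(10k)$, and call a pair $\{a,b\}$ \emph{mixed} if $\theta\le p(a,b)\le1-\theta$. Take a maximal family of disjoint mixed pairs in $[k]$. Either it has at least $k/4$ pairs, or at least $k/2$ identifiers span no mixed pair. The theorem thus follows from the next two lemmas, in which $k$ is sufficiently large.

Call an edge \emph{empty} if both its endpoints output $0$. An edge $ij$ of $H$ is empty with probability $1-\rho_H(i)-\rho_H(j)$.

\begin{lemma}\label{lem:unmixed}
If $m\ge k/2$ identifiers in $[k]$ span no mixed pair, then $T\ge m-2$.
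\end{lemma}

\begin{proof}
By Fact~\ref{fact:redei}, list them as $u_1,\dots,u_m$ with $p(u_{j+1},u_j)<\theta$. Let $Q_s$ be the path $u_s,\dots,u_m$. The Leaf Lemma gives $\rho_{Q_s}(u_s)\ge1-\theta-\eps$ for every $s$. The Bridge Lemma in $Q_s$, with $A=Q_{j+1}$, then gives
\[
\rho_{Q_s}(u_{j+1})\ge\min\{1-\theta-\eps,\ 1-\rho_{Q_s}(u_j)\}-\eps\ \ge\ 1-\rho_{Q_s}(u_j)-\theta-2\eps .
\]
So each edge is empty with probability at most $\theta+2\eps$. With probability at least $1-k(\theta+2\eps)\ge3/4$, the outputs along $Q_s$ are $1,0,1,0,\dots$.

Hence, within $T$ rounds, $u_m$ outputs $1$ with probability at least $3/4-\delta>1/2$ on one of $Q_1,Q_2$, and outputs $0$ with probability more than $1/2$ on the other. By Fact~\ref{fact:local}, this is impossible if $T<m-2$.
\end{proof}

In the other case we chain the mixed pairs so that all their coins are forced to land the same way.

\begin{lemma}\label{lem:mixed}
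If $[k]$ contains at least $k/4$ disjoint mixed pairs, then $T=\Omega(k/\log k)$.
\end{lemma}

\begin{proof}
In each pair, choose a member that wins the pair with probability at most $1/2$ and call it \emph{weak}. Call the other member \emph{strong}. The interval $[\theta,1/2]$ is covered by $O(\log k)$ intervals of the form $[z,1.01z]$. So we can select an odd number $L=\Omega(k/\log k)$ of pairs whose weak members win with probabilities
\[
\theta\le q=q_1\le q_2\le\dots\le q_L\le\min\{1.01q,\ 1/2\}.
\]
Let $u_j$ be the weak member of pair $j$ for odd $j$, and the strong member for even $j$. Let $u_j'$ be the other member, and put $x_j=p(u_j,u_j')$. For $1\le j<L$ put $d_j=q_{j+1}-q_j$, and put $d_0=d_L=0$. Then $|x_j+x_{j+1}-1|=d_j$ for $1\le j<L$, and $\sum_jd_j\le0.01q$.

Let $R_s$ be the path $u_s,\dots,u_L$ with the leaf $u_j'$ attached to each $u_j$, and let $R=R_1$. By the Leaf Lemma,
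\begin{equation}\label{eq:cap}
\rho_{R_s}(u_j)\le x_j+\eps\qquad(s\le j\le L).
\end{equation}
Apply the Bridge Lemma in $R_j$ with $a=u_j$ and $b=u_{j+1}$, so that $A$ is pair $j$. With \eqref{eq:cap} this gives
\[
\rho_{R_j}(u_j)\ge\min\{x_j,\ 1-x_{j+1}-\eps\}-\eps\ge x_j-d_j-2\eps .
\]
The final bound also holds for $j=L$. Next apply the lemma in $R$ with $a=u_j$ and $b=u_{j-1}$, so that $A=R_j$:
\[
\rho_R(u_j)\ge\min\{x_j-d_j-2\eps,\ 1-x_{j-1}-\eps\}-\eps\ge x_j-d_{j-1}-d_j-3\eps .
\]
For $j=1$ the final bound follows from the previous display.

In $R$, the edge $u_ju_{j+1}$ is therefore empty with probability at most $d_{j-1}+3d_j+d_{j+1}+6\eps$. The probability that any of these edges is empty is at most $0.05q+6k\eps$. If none is empty and $u_1$ outputs $1$, then $u_L$ outputs $1$, since $L$ is odd. Using $q\ge1/(10k)$ and $\eps\le k^{-3}$, we obtain
\[
\Pr[u_1\text{ and }u_L\text{ output }1]\ge(0.99q-3\eps)-(0.05q+6k\eps)\ge0.9q .
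\]
Suppose $2T<L-1$. By Fact~\ref{fact:local}, $u_1$ and $u_L$ behave independently in the first $T$ rounds. By \eqref{eq:cap}, the same probability is then at most $(q+\eps)(1/2+\eps)+\delta\le0.6q$, a contradiction.
\end{proof}

\section{MIS with Reluctant Nodes}
\label{sec:reluctant}

We return to unilateral deviations. Following~\cite{ADH,AGLS}, a utility has \emph{solution preference} if, without failure, it depends only on the node's own output, and no failure is better than either output. For a reluctant node this means that failures are worth at most $0$.

\begin{theorem}\label{thm:reluctant}
The following hold.
\begin{enumerate}
\item[(a)] Let nodes be reluctant, with arbitrary values for failures, and let $n\ge6$. In the plain model, no algorithm is correct and $(1,\eps)$-resilient on all graphs if $\eps<1/2-1/\lfloor n/2\rfloor$.
\item[(b)] Let nodes be reluctant, with every failure worth at least $-M$, where $0\le M<\infty$. In the plain model, let an algorithm be correct, $(T,\delta)$-fast and $(1,\eps)$-resilient on the connected graphs on $[n]$ of maximum degree six. If $\eps+2(M+1)\delta<1/12$, then $T>n/8-4$.
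\item[(c)] In the plain model there is a deterministic $(n+2)$-round algorithm that is correct and $1$-resilient on the connected graphs on $[n]$, for all utilities with solution preference.
\item[(d)] Let $\mathcal B$ be a correct MIS algorithm for obedient nodes that uses at most $\ell(n)<\infty$ random bits per node. In the authenticated model there is an algorithm with the same output distribution that takes three more rounds and is $1$-resilient for all utilities with solution preference.
\end{enumerate}
\end{theorem}

By Fact~\ref{fact:alg}, part (d) gives $O(\log n)$ rounds with high probability on all graphs, and $O(\log^* n)$ rounds on the graphs of part (b). Part (b) also holds with enforced broadcast, so the gap is due to the signatures. We prove the four parts in order.

\subsection{Reluctant Nodes without Cryptography}

\begin{proof}[Proof of (a)]
Let $m=\lfloor n/2\rfloor$. Choose $m$ disjoint pairs $\{a_j,a_j'\}$, named so that $p(a_j,a_j')\ge1/2$. Let $H$ be the clique on $a_1,\dots,a_m$ with the leaf $a_j'$ attached to each $a_j$. Some $j$ has $\rho_H(a_j)\le1/m$.

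On the edge $a_ja_j'$, node $a_j$ can run its code for $H$ and simulate $H-\{a_j,a_j'\}$. As in the Leaf Lemma, the result is an MIS. The utility of $a_j$ rises from at most $1/2$ to at least $1-1/m$.
\end{proof}

A connectivity promise rules out the two-node component used above. We replace it by a triangle at the end of a long path.

\begin{proof}[Proof of (b)]
Suppose $T\le n/8-4$. Split $[n]$ into sets $V_1,\dots,V_4$, each of size at least $\lfloor n/4\rfloor\ge2T+7$. Let $H_s$ be a graph on $V_s$ that consists of a triangle with a path attached to one corner. The far end $e_s$ of the path is at distance at least $2T+4$ from the triangle. Let $G_s$ be obtained by extending the path beyond $e_s$ through all the remaining nodes of $[n]$.

If a triangle has a corner of degree two, then every MIS contains exactly one of its corners. So some corner $z_s$ has $\rho_{G_s}(z_s)\ge1/3$. Let $G^*$ be the union of $H_1,\dots,H_4$ and a clique on $z_1,\dots,z_4$. It is connected and has maximum degree at most six. Fix $s$ with $\rho_{G^*}(z_s)\le1/4$, and write $z=z_s$.

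On the network $G_s$, let $z$ run its code for $G^*$ and simulate $G^*-V_s$. If it has no output after $T$ rounds, it aborts. Couple this run with honest runs on $G^*$ and on $G_s$ that use the same coins. By Fact~\ref{fact:local}, during the first $T$ rounds:
\begin{itemize}
\item the nodes within distance $T+2$ of $z$ act as on $G^*$, since they are farther than $T$ from $e_s$;
\item the nodes at distance at least $T+1$ from $z$ act as in the honest run on $G_s$.
\end{itemize}
With probability at least $1-2\delta$, both honest runs finish within $T$ rounds. In that event all real nodes terminate. Every node other than $z$ is locally valid, because it and all its neighbors fall under one of the two cases. The triangle of $z$ still has a corner of degree two in $G^*$. So if $z$ outputs $0$, a real neighbor outputs $1$, and $z$ is locally valid too.

The expected utility of $z$ is therefore at least $3/4-2\delta-2M\delta$. Its honest utility is at most $2/3$. The gain exceeds $\eps$, a contradiction.
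\end{proof}

\begin{proof}[Proof of (c)]
For $n$ rounds, each node sends its neighbors all records $(j,N(j))$ that it knows, starting with its own. It then aborts unless it has exactly one record for each $j\in[n]$ and these describe a connected undirected graph. Otherwise it computes the greedy MIS of that graph, ordering the nodes by distance from node $1$ and then by identifier. If it belongs to this set, it outputs $1$ in round $n+1$. If not, in round $n+2$ it outputs $0$ provided that exactly the predicted neighbors have output $1$, and it aborts otherwise. Let $I$ be the MIS obtained without deviations.

Suppose that node $i$ alone deviates, and assume $n\ge2$. We show that $i$ cannot be locally valid with an output other than its honest one. If $i=1$, every neighbor that passes the first check predicts that $i$ joins, and aborts if it does not.

For $i\ne1$, let $W$ be the component of $G-i$ that contains node $1$. Each $j\in W$ receives the true records of all nodes of $W$. If $j$ passes the first check, its graph therefore has the true edges at all nodes of $W$. In that graph, the nodes of $W\cup\{i\}$ have their true distances from node $1$. Every other node is farther from node $1$ than $i$ is, and has no neighbor in $W$. So the set computed by $j$ agrees with $I$ on $W\cup\{i\}$.

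If $i\in I$ and $i$ does not output $1$, its neighbors in $W$ abort. If $i\notin I$, it has an earlier neighbor in $I$. That neighbor lies in $W$ and outputs $1$ or $\bot$, so $i$ is not locally valid with output $1$. By solution preference, $i$ cannot gain.
\end{proof}

\subsection{A Faster Strategy Algorithm using Signatures}
\label{sec:sign}

Write $\mathcal B$ as a sequence of states. The initial state is $s_i^0=(i,N(i),r_i)$, where $r_i\in\{0,1\}^{\ell(n)}$ is the random string. The state $s_i^t$ is a function of the states of $i$ and its neighbors at step $t-1$. A \emph{final} state specifies an output and never changes. Node $i$ proceeds as follows.
\begin{itemize}
\item \textbf{Round 1 (Declare neighbors).} Broadcast $N(i)$.
\item \textbf{Round 2 (Exchange shares).} Broadcast a uniformly random string $a_i$. For each neighbor $j$, broadcast a signed message $(\texttt{share},j,b_{ij})$ with $b_{ij}$ uniformly random.
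\item \textbf{Round 3 (Certify the coins).} Set $r_i=a_i\oplus\bigoplus_{j\in N(i)}b_{ji}$. Broadcast the signed pair $(0,s_i^0)$, together with the signed share addressed to $i$ by each declared neighbor.
\item \textbf{Round $3+t$ (Certify step $t\ge1$).} Broadcast the signed pair $(t,s_i^t)$. For each declared neighbor, attach its signed state from step $t-1$, or its signed final state from an earlier step.
\end{itemize}
A node outputs in the round in which it broadcasts a final state. At the start of each round, an undecided node checks the previous broadcast of every neighbor from which one was due. The broadcast must have the right form, and the declared list must contain the checking node. All required signatures must be present, and the announced state must follow from the data broadcast so far. If a broadcast is missing or fails a check, the node outputs $\bot$.

\begin{proof}[Proof of Theorem~\ref{thm:reluctant}(d)]
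Without deviations, this runs $\mathcal B$ with a delay of three rounds. Suppose that node $i$ alone deviates. An isolated node has only one locally valid output, so assume that $i$ has a neighbor.

Define all strings $r_j$ by the formula above, using the true graph and replacing missing or malformed strings of $i$ by zeros. For an honest node that has already aborted, use the strings it would have drawn. The strings of $i$ are sent before it sees those of the honest nodes. So $r_i$ is uniform, because it contains the share of an honest neighbor. Given $a_i$ and all shares, the strings $r_j$ with $j\ne i$ are independent and uniform, because each contains $a_j$. Call the run of $\mathcal B$ on the true graph with these strings the \emph{planned run}. It has the honest distribution.

Suppose that no neighbor of $i$ aborts. Then every broadcast of $i$ that is read by an undecided neighbor passes the checks. The declared list contains every true neighbor, since each checks this. If the list contains a non-neighbor, the Round 3 broadcast cannot pass, since that node never signs a share addressed to $i$. Honest nodes sign one share per neighbor and one state per step. By induction on $t$, no honest node aborts, and every state that an honest node accepts or computes is the planned one.

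So the neighbors of $i$ produce their planned outputs. Given these, the planned output of $i$ is its only locally valid output. In every execution, then, $i$ obtains its planned outcome or a failure. By solution preference, its expected utility is at most the honest one.
\end{proof}

\section{Conclusion and Future Work}

Fast equilibrium algorithms for MIS depend on both assumptions made in~\cite{SP}. Without cryptography, three colluders force linear time on networks that may be disconnected. A single reluctant node does so even on connected networks, when penalties are bounded. Signatures remove the second obstacle, but they do not restore locality against large coalitions.

Several questions remain open. For pairs on general graphs in the plain model, we have only the $O(n)$ upper bound. Our collusion bounds use small components, and we do not know their extent when the network is connected and its size is known exactly. Theorem~\ref{thm:main}(a) concerns exact resilience, and it counts deviations in which some members merely break even. Faster algorithms may exist if every member must gain strictly. Finally, it would be useful to match Theorem~\ref{thm:crypto} for small $k$, and to strengthen Theorem~\ref{thm:reluctant}(d) to a belief-independent sequential equilibrium for reluctant nodes.

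\appendix
\section{Useful Facts}

\begin{fact}[Locality]\label{fact:local}
The actions of a node in the first $T$ rounds are determined by the code, neighbor lists, private keys and coins of the nodes within distance $T$ of it. In particular, in an honest execution, two nodes at distance more than $2T$ act independently during these rounds.
\end{fact}
This follows by induction on $T$, since messages and outputs travel one edge per round.

\begin{fact}[R\'edei~\cite{Redei}]\label{fact:redei}
Every tournament has a directed Hamiltonian path.
\end{fact}

\begin{fact}[\cite{FN,BEK}]\label{fact:alg}
For obedient nodes, the parallel greedy MIS algorithm with a uniformly random order finishes in $O(\log n)$ rounds with high probability. An MIS can also be computed deterministically in $O(\Delta+\log^* n)$ rounds on graphs of maximum degree at most $\Delta$.
\end{fact}
For the first algorithm, we order the nodes by random ranks of $O(\log n)$ bits and break ties by identifier. The output is always an MIS. With high probability there are no ties, and conditioned on this the order is uniform.

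\end{document}
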